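\documentclass[10pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Ob}{\mathcal O}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Null controllability of the heat equation by one travelling impulse\\ in polyhedra and analytic domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Dirichlet heat equation with a control $g(x)\delta_{\tau(x)}(t)$, which acts exactly once at each point of the control region $\omega$. If $\tau$ takes finitely many values and $\omega$ is not dense, no nonzero state can be steered to rest. We prove that in a bounded Lipschitz polyhedron of any dimension, every nonconstant affine $\tau$ gives exact null controllability with $g\in L^2(\omega)$, for every $\omega$ of positive measure. In particular, an arbitrarily small flat actuator of codimension one in uniform transversal motion suffices, with no minimal time and no Diophantine condition. For a fixed direction and a fixed non-dense $\omega$, the logarithm of the cost has exact order $1/|\nabla\tau|$ as $\nabla\tau\to0$. In bounded analytic domains of dimension at least two, we prove null controllability from every nonempty open $\omega$ whenever $\tau$ is analytic without critical points near the closed convex hull of the domain. Finally, in polyhedra, we show that the convex optimal null control problem in $L^2(\omega;\mathcal M(\bar I_c))$ has the same value as the problem of optimizing one impulse time and one impulse strength per point.
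\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded domain with boundary $\Gamma$, let $\omega\subset\Omega$ be measurable, and let $I:=(0,T)$ and $I_c:=(t_1,t_2)$ with $0<t_1<t_2<T$. This paper is concerned with the heat equation
\begin{equation}\label{state}
\left\{
\begin{aligned}
\partial_tu-\Delta u&=\chi_\omega q&&\text{in }\Omega\times I,\\
u&=0&&\text{on }\Gamma\times I,\\
u(0)&=u_0&&\text{in }\Omega,
\end{aligned}
\right.
\end{equation}
driven by a control of the form
\begin{equation}\label{single}
q(x,t)=g(x)\,\delta_{\tau(x)}(t),\qquad g\in L^2(\omega),\quad \tau:\omega\to\bar I_c\ \text{measurable}.
\end{equation}
We call \eqref{single} a \emph{single impulse}: the point $x$ is acted upon once, at time $\tau(x)$ and with strength $g(x)$. We ask for which $\tau$ every $u_0\in L^2(\Omega)$ can be steered to $u(T)=0$. The \emph{cost} $\K(\omega,\tau)$ is the least constant for which this can always be done with $\|g\|_{L^2(\omega)}\le\K\|u_0\|_{L^2(\Omega)}$. It is infinite when null controllability fails.

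Measures are a standard way to obtain sparse controls of parabolic equations; see \cite{CCK,KPV} for sparsity in space. Gong and Liang \cite{GL} use the space $\mathcal M(\bar I_c;L^2(\omega))$ to turn the joint optimization of impulse times and strengths into a convex problem. In that space all points of $\omega$ share the same impulse times. They observe in \cite[Remark 2.1]{GL} that the larger space $L^2(\omega;\mathcal M(\bar I_c))$ lets the times depend on $x$, but do not pursue this. That remark is our starting point. The control \eqref{single} lies in the larger space and has norm $\|g\|_{L^2(\omega)}$ there.

Controllability by simultaneous impulses is well studied. One impulse gives approximate null controllability \cite{PWX}. Finitely many do not give exact null controllability when $\omega$ is not dense; see \cite{QW} and Proposition \ref{finite} below. Burq and Moyano \cite{BM} obtain exact null controllability from an infinite sequence of impulses, in which each point of $\omega$ may be used infinitely often.

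If $\tau$ is smooth and has no critical point, \eqref{single} is a single layer on the moving hypersurface $\{x\in\omega:\tau(x)=t\}$, which we call the \emph{front}. For controls at rest, codimension one is the borderline case. Every set of Hausdorff dimension greater than $d-1$ is observable \cite{GLMO}, whereas the nodal set of an eigenfunction is not. For a point in an interval, the answer and the minimal time depend on arithmetic properties of the point \cite{Dol}. Galkowski and L\'eautaud \cite{GaL} remove the obstruction by using a double layer together with a single layer. Another remedy is motion. Castro and Zuazua \cite{CZ} prove approximate controllability from suitable oscillating manifolds, and Khapalov \cite{Kh} proves null controllability in one dimension with at most two point controls on suitably chosen curves. To our knowledge, null controllability from a small flat front in uniform motion has not been established for $d\ge2$. Such a front encloses no region, and only one of the two Cauchy data is observed on it. No local argument can succeed, because the statement is false in $\R^d$ (Remark \ref{local}).

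We prove three results. First, let $\Omega$ be a Lipschitz polyhedron, not necessarily convex, let $|\omega|>0$, and let $\tau(x)=\tau_0+\eps\,\mathbf e\cdot x$ with $|\mathbf e|=1$ and $\eps>0$. Then
\[
\K(\omega,\tau)\le\exp\big(C(\eps+\eps^{-1})\big),
\]
where $C$ depends only on $\Omega$, $\mathbf e$ and a lower bound for $|\omega|$. If $\omega$ is not dense, then also $\K(\omega,\tau)\ge c_0e^{c_0/\eps}$ (Theorem \ref{main}). Thus any tilt of a simultaneous impulse, however slight, restores exact null controllability. The proof plays the reflections in the faces of $\Omega$, which preserve the size of a solution, against the Galilean reflection in the front, which amplifies it. Second, let $\Gamma$ be analytic, $d\ge2$, and $\omega$ nonempty and open. Then null controllability holds for every $\tau$ that is analytic without critical points near the convex hull of $\bar\Omega$ (Theorem \ref{curved}). This includes every nonconstant affine $\tau$. Third, in a polyhedron every null control in $L^2(\omega;\mathcal M(\bar I_c))$ is a weak-$*$ limit of single impulses that are themselves exact null controls and whose norms converge. The convex problem in this space therefore gives the exact optimal value for the choice of one time and one strength per point (Theorem \ref{relax}).

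Section 2 collects known tools and reduces null controllability to a spectral inequality on the front. Polyhedra are treated in Section 3 and analytic domains in Section 4. Section 5 contains the application to optimal control.

\section{Preliminaries}

\subsection{Notation and the state equation}

Throughout, $\Omega$ is a bounded connected Lipschitz domain of one of two kinds. It is a \emph{polyhedron} if $\Gamma$ lies in finitely many hyperplanes; this includes intervals. It is an \emph{analytic domain} if $\Gamma$ is a real analytic hypersurface. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. For $x=(x_1,x')\in\R^d$, the balls of radius $r$ about $x$ in $\R^d$ and $\C^d$ are $B(x,r)$ and $\mathbb B(x,r)$. The letter $C$ denotes constants that may change from line to line.

Let $Y:=L^2(\omega;C(\bar I_c))$. Its dual $\Q:=L^2(\omega;\mathcal M(\bar I_c))$ consists of the weakly-$*$ measurable families of measures $q=(q_x)_{x\in\omega}$ with
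\[
\|q\|_\Q^2:=\int_\omega\|q_x\|_{\mathcal M(\bar I_c)}^2\,dx<\infty.
\]
The Dirichlet heat kernel is bounded by the Gaussian kernel. The Hardy--Littlewood maximal theorem therefore gives
\begin{equation}\label{maximal}
\Big\|\sup_{t>0}|e^{t\Delta}f|\Big\|\le C_0\|f\|,\qquad C_0=C_0(d).
\end{equation}
For $q\in\Q$ and $t>0$ we can thus define $u(t)\in L^2(\Omega)$ by
\begin{equation}\label{duhamel}
(u(t),f)=(u_0,e^{t\Delta}f)+\int_\omega\int_{\bar I_c\cap[0,t)}(e^{(t-t')\Delta}f)(x)\,dq_x(t')\,dx\qquad\forall f\in L^2(\Omega).
\end{equation}
Integration in $t$ shows that $u$ is the very weak solution of \eqref{state}. That is,
\begin{equation}\label{transposition}
\int_I(u,F)\,dt=(u_0,z(0))+\langle q,z\rangle\qquad\forall F\in L^2(I;L^2(\Omega)),
\end{equation}
where $-\partial_tz-\Delta z=F$, $z|_\Gamma=0$ and $z(T)=0$. We call $q$ a \emph{null control} if $u(T)=0$.

\begin{lemma}\label{continuity}
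If $q_k\stackrel*\rightharpoonup q$ in $\Q$, then the states satisfy $u_k\to u$ in $L^2(I;L^2(\Omega))$. If all these controls vanish after a time $t'$, then also $u_k(t)\to u(t)$ in $L^2(\Omega)$ for $t>t'$.
\end{lemma}

\begin{proof}
The map $F\mapsto z$ is bounded into $H^1(I;L^2(\Omega))\cap L^2(I;H^1_0(\Omega))$, hence compact into $L^2(\Omega\times I)$. Since $\|z\|_Y^2\le2\|z\|_{L^2(\Omega\times I)}\|\partial_tz\|_{L^2(\Omega\times I)}$, it is compact into $Y$. The first claim follows from \eqref{transposition}. The second follows in the same way from \eqref{maximal}, \eqref{duhamel} and the compactness of $e^{(t-t')\Delta/2}$.
\end{proof}

For a single impulse we reverse time and put $s:=T-\tau$. For $t\ge0$ define
\[
\Ob_t(f):=\Big(\int_{\{x\in\omega:\,s(x)>t\}}\big|(e^{(s(x)-t)\Delta}f)(x)\big|^2dx\Big)^{1/2}.
\]
Then $\Ob_t(f)\le C_0\|f\|$ and $\Ob_t(e^{t\Delta}f)\le\Ob_0(f)$. By \eqref{duhamel} and the usual duality argument, $\K(\omega,\tau)$ is the best constant in the observability inequality
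\begin{equation}\label{observability}
\|e^{T\Delta}f\|\le\K\,\Ob_0(f)\qquad\forall f\in L^2(\Omega).
\end{equation}
The next obstruction is well known (cf.\ \cite{QW}).

\begin{proposition}\label{finite}
Assume that $\Omega\setminus\bar\omega\ne\emptyset$ and that $\tau$ takes finitely many values. If \eqref{single} is a null control, then $u_0=0$.
\end{proposition}

\begin{proof}
The heat semigroup is injective, so the state just after the last impulse is zero. The state just before it is analytic in $\Omega$ and vanishes on $\Omega\setminus\bar\omega$, so it is zero as well. Repeat this for the earlier impulses.
\end{proof}

\subsection{Sums of eigenfunctions}

Let $\lambda_j$ and $\phi_j$ be the Dirichlet eigenvalues and orthonormal eigenfunctions of $-\Delta$. For $\mu\ge1$ put $E_\mu:=\operatorname{span}\{\phi_j:\lambda_j\le\mu^2\}$. On $E_\mu$ the operator $e^{t\Delta}$ is defined for all $t\in\C$ and has norm at most $e^{\mu^2|t|}$. We use three known facts.

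\begin{lemma}\label{tools}
{\rm(i)} For every ball $B\subset\Omega$ there is $C$ such that $\|f\|\le e^{C\mu}\|f\|_{L^2(B)}$ for all $\mu\ge1$ and $f\in E_\mu$.

{\rm(ii)} Let $x_0\in\Omega$, or let $x_0\in\Gamma$ with $\Gamma$ analytic near $x_0$. There are $r,C>0$ such that for all $\mu\ge1$, every $f\in E_\mu$ extends holomorphically to $\mathbb B(x_0,r)$, with $|f|\le e^{C\mu}\|f\|$ there. If $x_0\in\Gamma$ and $\Gamma$ is flat near $x_0$, the extension is odd across $\Gamma$.

{\rm(iii)} Let $U\subset\C^N$ be open and connected, let $K\subset U$ be compact, and let $\kappa>0$. There are $C>0$ and $\theta\in(0,1)$ such that
\[
\sup_K|F|\le C\|F\|_{L^2(E)}^\theta\Big(\sup_U|F|\Big)^{1-\theta}
\]
for every bounded holomorphic $F$ on $U$ and every measurable $E\subset K\cap\R^N$ with $|E|\ge\kappa$.
\end{lemma}

\begin{proof}
Part (i) is the Lebeau--Robbiano spectral inequality \cite{LR,JL}. It is proved in \cite[Theorem 3 and Remark 6]{AEWZ} for a class that contains all bounded $C^1$ domains and Lipschitz polyhedra.

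For (ii), write $f=\sum a_j\phi_j$. The function $\sum a_j\cosh(\sqrt{\lambda_j}\,y)\phi_j(x)$ is harmonic in $\Omega\times(-1,1)$, vanishes on $\Gamma\times(-1,1)$, and has $L^2$ norm at most $2e^\mu\|f\|$. Apply the analyticity estimates for harmonic functions, in the interior or at an analytic boundary \cite{MN}. At a flat boundary use the Schwarz reflection.

For (iii), cover $K\cap\R^N$ by finitely many small real balls. One of them contains a fixed share of $E$. Vessella's theorem \cite{Ve}, in the form \cite[Theorem 4]{AEWZ}, gives the estimate for the supremum over that ball. The two-constants theorem, applied in each variable, extends it to a polydisc. A finite chain of three-circle inequalities extends it to $K$.
\end{proof}

\subsection{A sufficient condition for null controllability}

The following lemma is a version of the telescoping argument of \cite{Mi,PW,AEWZ}. We give the proof because we need the dependence of the constants.

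\begin{lemma}\label{telescope}
Let $G\subset I$ have positive measure, let $1\le\nu<2$, and let $C_1,\mu_*\ge1$. Assume that
\begin{equation}\label{frontspectral}
\|f\|\le e^{C_1\mu^\nu}\Ob_t(f)\qquad\text{for all }t\in G,\ \mu\ge\mu_*,\ f\in E_\mu.
\end{equation}
Then $\K(\omega,\tau)\le\exp\big(C(\mu_*^\nu+|G|^{-\nu/(2-\nu)})\big)$ with $C=C(C_1,\nu,d)$.
\end{lemma}

\begin{proof}
Let $f\in L^2(\Omega)$ and $v(t):=e^{t\Delta}f$. For $t\in G$, apply \eqref{frontspectral} to the projection of $v(t)$ onto $E_\mu$, and use $\Ob_t\le C_0\|\cdot\|$ on the remainder. With $C_2:=C_1+\log(1+C_0)$ this gives
\begin{equation}\label{onestep}
\|v(t)\|\le e^{C_2\mu^\nu}\big(\Ob_0(f)+e^{-\mu^2(t-t')}\|v(t')\|\big),\qquad 0\le t'<t,\quad\mu\ge\mu_*.
\end{equation}
Take a compact $G'\subset G$ of measure at least $\ell:=|G|/2$. Put $\varrho:=2^{1-2/\nu}<1$ and $\delta_k:=\ell(1-\varrho)\varrho^k$. Define
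\[
s_0:=\max G',\qquad s_{k+1}:=\max\{t\in G':t\le s_k-\delta_k\}.
\]
This is possible because the intervals $(s_j-\delta_j,s_j]$, $j\le k$, cover $G'\cap(s_k-\delta_k,\infty)$ and have total length less than $\ell$.

Let $\bar\mu$ be the least number with $\bar\mu\ge\mu_*$ and $\bar\mu^{2-\nu}\ell(1-\varrho)\ge3C_2$. Set $\mu_k:=2^{k/\nu}\bar\mu$ and $b_k:=C_2\mu_k^\nu=2^kb_0$. Then $\mu_k^2\delta_k\ge3b_k$, and \eqref{onestep} yields
\[
e^{-2b_k}\|v(s_k)\|-e^{-2b_{k+1}}\|v(s_{k+1})\|\le e^{-b_k}\Ob_0(f).
\]
Since $b_0\ge1$, we have $\sum_ke^{-b_k}\le1$. Summation gives $\|v(T)\|\le\|v(s_0)\|\le e^{2b_0}\Ob_0(f)$, which is \eqref{observability} with the stated constant.
\end{proof}

\section{Planar impulses in polyhedra}

In this section $\Omega$ is a polyhedron. If $v$ solves the heat equation, so does its Galilean transform
\begin{equation}\label{galilei}
\tilde v(y,x',t):=e^{cy/2+c^2t/4}\,v(a+ct+y,x',t).
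\end{equation}
If $v$ vanishes on the front $x_1=a+ct$, then $\tilde v$ is locally odd in $y$. At $t=0$ this says that $f=v(\cdot,0)$ is annihilated near the front by
\[
D_{a,c}f(x):=f(x)+e^{-c(x_1-a)}f(R_ax),\qquad R_ax:=(2a-x_1,x').
\]

\subsection{A spectral inequality for the Galilean reflection}

The next theorem is the heart of the paper. It requires no condition on the position or the direction of the plane $x_1=a$.

\begin{theorem}\label{reflection}
Let $\Omega$ be a polyhedron, and let $B\subset\subset\Omega$ be a ball whose center $x_0$ has first coordinate $a$. There is $C=C(\Omega,B)$ such that
\begin{equation}\label{twisted}
\|f\|\le e^{C\mu}\sup_B|D_{a,c}f|\qquad\text{for all }c>0,\ \mu\ge\max\{c,1/c\},\ f\in E_\mu.
\end{equation}
\end{theorem}

In an interval, odd reflection extends $f$ to a periodic function, and for $f\ne0$ this is incompatible with $D_{a,c}f=0$ because the weight is unbounded. In a general polyhedron the extension is multivalued and may be singular at the edges, and smallness can be propagated only along finitely many paths. We handle both difficulties by continuing a whole sequence of counterexamples at once. Repeated reflection in faces is classical in billiards and in inverse scattering (cf.\ \cite{AR}). The device of moderate and negligible sequences is borrowed from \cite{Col}.

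\begin{proof}
Suppose that \eqref{twisted} fails for every $C$. Then there are $c_n>0$, $\mu_n\ge\max\{c_n,1/c_n\}$ and $f_n\in E_{\mu_n}$ with
\begin{equation}\label{counter}
\|f_n\|=1,\qquad\sup_B|D_{a,c_n}f_n|\le e^{-n\mu_n}.
\end{equation}

\emph{Step 1. A space of germs.}
Call a sequence of numbers $\epsilon_n$ \emph{negligible} if $e^{k\mu_n}\epsilon_n\to0$ for every $k$. Call a sequence $F=(F_n)$ of holomorphic functions on an open set $U\subset\C^d$ \emph{moderate} if $\sup_U|F_n|\le e^{C\mu_n}$ for some $C$. Lemma \ref{tools}(iii) gives an identity principle: if $U$ is connected and a moderate $F$ is uniformly negligible on one real ball, then it is uniformly negligible on every compact subset of $U$.

Let $F$ and $F'$ be moderate on complex balls about $x\in\R^d$. Identify them if $F-F'$ is uniformly negligible on a real ball about $x$. The class $[F]_x$ is called a germ. Let $\mathcal E$ be the set of all germs, and put $\pi[F]_x:=x$. As a basis of open sets take the sets $\{[F]_y:y\in V\}$, with $V\subset\R^d$ open and contained in the domain of $F$. Then $\pi:\mathcal E\to\R^d$ is a local homeomorphism, and $\mathcal E$ is Hausdorff by the identity principle. Consequently, two continuous lifts of the same map from a connected space coincide if they agree at one point.

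A \emph{section} is a continuous right inverse of $\pi$ on an open set. For $\xi\in\mathcal E$, let $\rho(\xi)$ be the largest radius in $(0,1]$ for which there is a section $\sigma_\xi$ on $B(\pi\xi,\rho(\xi))$ through $\xi$. If $\eta=\sigma_\xi(y)$, then
\begin{equation}\label{radius}
\rho(\eta)\ge\rho(\xi)-|y-\pi\xi|,
\end{equation}
and $\sigma_\eta=\sigma_\xi$ on the intersection of their domains. If moreover $|y-\pi\xi|<\rho(\xi)/2$, then $\xi=\sigma_\eta(\pi\xi)$, and the roles of $\xi$ and $\eta$ can be exchanged. Hence $\rho$ is continuous.

By Lemma \ref{tools}(ii), the sequence $f=(f_n)$ defines a section $\sigma(x):=[f]_x$ on $\Omega$. Let $X$ be the connected component of $\mathcal E$ that contains $\sigma(\Omega)$.

\emph{Step 2. Symmetries of $X$.}
For an isometry $w$ of $\R^d$, let $\det w$ be the determinant of its linear part. Define
\[
w[F]_x:=\big[(\det w)\,F\circ w^{-1}\big]_{wx},\qquad
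S[F]_x:=\big[\big(z\mapsto-e^{-c_n(z_1-a)}F_n(R_az)\big)_n\big]_{R_ax}.
\]
The first formula is an action of the isometry group. The second is well defined because $c_n\le\mu_n$, and $S^2$ is the identity. These maps are homeomorphisms of $\mathcal E$ that cover isometries of $\R^d$. They therefore preserve $\rho$ and permute the components of $\mathcal E$. By \eqref{counter}, $S$ fixes $\sigma(x_0)$. Hence $SX=X$.

Let $P_1,\dots,P_J$ be distinct hyperplanes that cover $\Gamma$, and let $Z$ be the union of their pairwise intersections. Near a point $p\in\Gamma\setminus Z$, the Lipschitz domain $\Omega$ coincides with a half-space. Let $r_p$ be the reflection in the boundary of that half-space. By Lemma \ref{tools}(ii), the odd extensions of the $f_n$ define a germ at $p$. This germ belongs to $X$ and is fixed by $r_p$. The countable group $W$ generated by the finitely many reflections $r_p$ therefore preserves $X$.

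\emph{Step 3. The set $W\Omega$ is dense in $\R^d$, and $W\sigma(\Omega)$ is dense in $X$.}
The set $WZ$ is a countable union of affine subspaces of codimension two. Fix $x\in\Omega\setminus WZ$. For almost every $y\in\R^d$ we have $y\notin W\Gamma$, and the segment $\gamma(l):=x+l(y-x)$, $0\le l\le1$, avoids $WZ$. For such $y$ we unfold $\Omega$ along $\gamma$.

Start with $l_0=0$ and $w_0=\mathrm{id}$. If $\gamma$ leaves $w_k\Omega$ after the parameter $l_k$, let $l_{k+1}$ be the first such parameter, and put
\[
p_{k+1}:=w_k^{-1}\gamma(l_{k+1})\in\Gamma\setminus Z,\qquad w_{k+1}:=w_k\,r_{p_{k+1}}.
\]
The crossing is transversal, so $\gamma$ enters $w_{k+1}\Omega$. On $(l_k,l_{k+1})$ lift $\gamma$ to $w_k\sigma(w_k^{-1}\gamma)$. Consecutive lifts join continuously through the image under $w_k$ of the odd germ at $p_{k+1}$.

We claim that the process stops. Otherwise $l_k\uparrow l_*\le1$. For $k\ge1$, the open segment from $p_k$ to $p_{k+1}$ lies in $\Omega$ and has length $(l_{k+1}-l_k)|y-x|$. Hence $p_k$ converges to some $p\in\Gamma$. We have $p\in Z$, because two boundary points of a half-space cannot be joined by a segment in its interior. For large $k$ the hyperplane $P_j$ through $p_k$ contains $p$, so $w_kp$ is eventually constant. Since $|w_kp-\gamma(l_k)|=|p-p_k|\to0$, we obtain $\gamma(l_*)\in WZ$, a contradiction.

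Thus $y\in W\Omega$, which proves the first assertion. Moreover, $\gamma$ lifts to a path from $\sigma(x)$ to a point of $W\sigma(\Omega)$. If $|y-x|<\rho(\sigma(x))$, that point is $\sigma_{\sigma(x)}(y)$, by uniqueness of lifts. Let $X'$ be the closure of $W\sigma(\Omega)$ in $X$. We have shown that $X'$ contains the range of $\sigma_\eta$ for every $\eta\in\sigma(\Omega\setminus WZ)$, and hence for every $\eta\in W\sigma(\Omega\setminus WZ)$. These $\eta$ are dense in $X'$. By Step 1, each $\xi\in X'$ lies in the open range of $\sigma_\eta$ for all $\eta$ near $\xi$. So $X'$ is open and closed in $X$, and $X'=X$.

\emph{Step 4. Compactness modulo $W$.}
Put $r:=\rho(\sigma(x_0))/2$ and $X_r:=\{\xi\in X:\rho(\xi)\ge r\}$. This set is closed, is invariant under $W$ and $S$, and contains a neighborhood of $\sigma(x_0)$. We claim that there is a compact $K\subset X_r$ such that
\begin{equation}\label{cover}
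\text{every compact subset of $X_r$ is covered by finitely many sets $wK$, $w\in W$.}
\end{equation}
The hyperplanes $P_j$ and a fine grid cut $\Omega$, up to a null set, into finitely many open convex cells of diameter less than $r/8$. Keep those cells $A$ that contain a point $x_A$ with $\rho(\sigma(x_A))>r/2$, and write $\sigma_A:=\sigma_{\sigma(x_A)}$. Then $\sigma_A=\sigma$ on $A$. The set
\[
L:=\bigcup_A\sigma_A\big(\overline{B(x_A,r/4)}\big)
\]
is compact.

Let $\xi\in X_r$. By Step 3, after replacing $\xi$ by one of its images under $W$, there is a point $y$ of some cell $A$ with $|y-\pi\xi|<r/8$ and $\sigma_\xi(y)=\sigma(y)$. By \eqref{radius}, this cell was kept. The sections $\sigma_\xi$ and $\sigma_A$ agree at $y$, hence on the intersection of their balls. Since $|\pi\xi-x_A|<r/4$, the germ $\xi=\sigma_A(\pi\xi)$ is an interior point of $L$. The open sets $w(\operatorname{int}L)$ therefore cover $X_r$, and $K:=L\cap X_r$ satisfies \eqref{cover}.

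\emph{Step 5. Amplification.}
Let $K'\subset X$ be compact and nonempty. Choose finitely many sequences $F^i$, moderate on balls $\mathbb B(y_i,2r_i)$, such that the sets $\{[F^i]_y:y\in B(y_i,r_i)\}$ cover $K'$. Define
\[
M_n(K'):=\sup\big\{|F^i_n(y)|:\ y\in B(y_i,r_i),\ [F^i]_y\in K',\ i\text{ arbitrary}\big\}.
\]
If two representatives have the same germ at one point, the identity principle shows that their difference is uniformly negligible on the intersection of the two smaller balls. Hence a different choice changes $M_n(K')$ only by a negligible sequence. Write $a_n\preceq b_n$ if $(a_n-b_n)^+$ is negligible.

The group $W$ does not change absolute values. Thus $M_n(wK)$ and $M_n(K)$ differ by a negligible sequence, and \eqref{cover} gives
\begin{equation}\label{largest}
M_n(K')\preceq M_n(K)\qquad\text{for every nonempty compact }K'\subset X_r.
\end{equation}
In contrast, $S$ multiplies the absolute value of a germ over $y$ by $e^{c_n(y_1-a)}$. By Step 3 and the boundedness of $\Omega\cup\pi K$, there is $w\in W$ with $\pi(wK)\subset\{x_1\ge a+1\}$. Since $SwK$ is a compact subset of $X_r$,
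\[
M_n(K)\preceq M_n(wK)\preceq e^{-c_n}M_n(SwK)\preceq e^{-c_n}M_n(K).
\]
Now $(1-e^{-c_n})^{-1}\le1+1/c_n\le2\mu_n$. Therefore $M_n(K)$ is negligible. By \eqref{largest}, $f_n$ is uniformly negligible on a small ball about $x_0$. Lemma \ref{tools}(i) then gives $\|f_n\|\to0$, which contradicts \eqref{counter}.
\end{proof}

\subsection{Estimates on the front}

We next bound $D_{a,c}f$ by the trace of $e^{t\Delta}f$ on the front. The power series in the proof is classical, and it also underlies the flatness approach \cite{MRR}.

Assume that $0\in\Omega$. Choose $r\in(0,1]$ so small that $[-4r,4r]^d\subset\Omega$ and the bound in Lemma \ref{tools}(ii) holds on the polydisc $\{|z_j|<4r\}$. Put $Q':=(-r,r)^{d-1}$. For $|a|\le r$, let $B_a$ be the ball of radius $r/(2\sqrt d)$ about $(a,0)$. When $d=1$, the variable $x'$ is absent and $|Q'|:=1$.

\begin{lemma}\label{cauchy}
Let $\kappa>0$, $|a|\le r$, $c>0$ and $s(x)=t_a+(x_1-a)/c$ with $t_a\ge0$. Assume that
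\begin{equation}\label{density}
\big|\omega\cap\big((a,a+l)\times Q'\big)\big|\ge\kappa l\qquad\text{for }0<l\le r.
\end{equation}
Then for $\mu\ge\max\{c,1/c\}$ and $f\in E_\mu$,
\[
\sup_{B_a}|D_{a,c}f|\le e^{C\mu}\,\Ob_{t_a}(f)^\theta\|f\|^{1-\theta},
\]
where $C>0$ and $\theta\in(0,1)$ depend only on $\Omega$, $r$ and $\kappa$.
\end{lemma}

\begin{proof}
Let $v:=e^{t\Delta}f$, and define $\tilde v$ by \eqref{galilei}. Since $c\le\mu$, the function $\tilde v$ is holomorphic and bounded by $e^{C\mu}\|f\|$ for $|y|<r$, $|x'_j|<4r$ and $|t|<2r/\mu$. Put $h(x',t):=\tilde v(0,x',t)$ and $\varsigma:=\mu t$. By \eqref{density} with $l=cr/\mu$, the set
\[
E:=\{(x',\varsigma)\in Q'\times(0,r):(a+c\varsigma/\mu,x')\in\omega\}
\]
has measure at least $\kappa r$. The change of variables $x_1=a+c\varsigma/\mu$ and the bound $\mu/c\le\mu^2$ give $\|h\|_{L^2(E)}\le e^{C\mu}\Ob_{t_a}(f)$. Lemma \ref{tools}(iii), in the variables $(x',\varsigma)$, yields
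\[
|h|\le\eta:=e^{C\mu}\Ob_{t_a}(f)^\theta\|f\|^{1-\theta}\qquad\text{for }|x'_j|\le2r,\ |t|\le r/\mu.
\]
Let $\Delta'$ be the Laplacian in $x'$. By Cauchy's estimates,
\[
|\partial_t^j(\Delta')^kh(x',0)|\le j!\,(\mu/r)^j\,(2k)!\,(d/r^2)^k\,\eta\qquad\text{for }x'\in Q'.
\]
The heat equation gives $\partial_y^{2m}\tilde v|_{y=0}=(\partial_t-\Delta')^mh$. We expand in $y$ and use $\binom{j+k}{j}\le\binom{2j+2k}{2j}$ and $j!/(2j)!\le1/j!$. For $|y|\le r/(2\sqrt d)$ we obtain
\begin{align*}
|\tilde v(y,x',0)+\tilde v(-y,x',0)|
&\le2\eta\sum_{j,k\ge0}\binom{j+k}{j}\frac{j!\,(2k)!}{(2j+2k)!}\Big(\frac{\mu y^2}{r}\Big)^j\Big(\frac{dy^2}{r^2}\Big)^k\\
&\le2\eta\sum_{j\ge0}\frac{\mu^j}{j!}\sum_{k\ge0}4^{-k}\le3e^\mu\eta.
\end{align*}
The left-hand side equals $e^{cy/2}|D_{a,c}f(a+y,x')|$, and $c\le\mu$.
\end{proof}

\subsection{Null controllability and its cost}

\begin{theorem}\label{main}
Let $\Omega\subset\R^d$, $d\ge1$, be a polyhedron, let $\mathbf e$ be a unit vector, and let $m_0>0$. There is $C=C(\Omega,\mathbf e,m_0)$ with the following property. If $\omega\subset\Omega$ is measurable, $|\omega|\ge m_0$, and
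\[
\tau(x)=\tau_0+\eps\,\mathbf e\cdot x,\qquad\eps>0,
\]
maps $\omega$ into $\bar I_c$, then
\begin{equation}\label{upper}
\K(\omega,\tau)\le\exp\big(C(\eps+\eps^{-1})\big).
\end{equation}
If in addition $\Omega\setminus\bar\omega\ne\emptyset$, then $\K(\omega,\tau)\ge c_0e^{c_0/\eps}$ with $c_0=c_0(\Omega,\omega,T)>0$.
\end{theorem}

\begin{proof}
Rotate the coordinates so that $\mathbf e=(-1,0,\dots,0)$, and put $c:=1/\eps$. Choose a compact set in $\Omega$ whose complement in $\Omega$ has measure at most $m_0/2$. Cover it by finitely many cubes, each of which has the form $(-r,r)^d$ of the previous subsection after a translation. One of them, say $Q=(-r,r)^d$, satisfies $|\omega\cap Q|\ge m_1$. The family of cubes and $m_1>0$ depend only on $\Omega$, $\mathbf e$ and $m_0$. In these coordinates $s(x)=\bar s+\eps x_1$ for some $\bar s$.

We first find many $a$ that satisfy \eqref{density}. Let $b(a)\le|Q'|$ be the measure of the slice of $\omega\cap Q$ at $x_1=a$. Put $\kappa:=m_1/(20r)$ and
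\[
A:=\Big\{a\in[-r,r]:\int_a^{a+l}b\ge\kappa l\ \text{ for all }l\in(0,r]\Big\}.
\]
This set is closed. Each point of $[-r,r]\setminus A$ lies in an open subinterval of $(-2r,3r)$ on which the mean of $b$ is less than $\kappa$. A compact set of such points can be covered by finitely many of these intervals with overlap at most two. Hence the integral of $b$ outside $A$ is at most $10\kappa r=m_1/2$, and $|A|\ge2m_2$ with $m_2:=m_1/(4|Q'|)$.

Next we make the constant of Theorem \ref{reflection} uniform. Let $A_k$ be the set of $a\in[-r,r]$ for which \eqref{twisted} holds with $B=B_a$ and $C=k$. For fixed $f$ and $c$, the number $\sup_{B_a}|D_{a,c}f|$ is continuous in $a$, so $A_k$ is closed. By Theorem \ref{reflection}, the sets $A_k$ increase to $[-r,r]$. Fix $k$ with $|[-r,r]\setminus A_k|\le m_2$. This choice does not depend on $\omega$ or $\eps$, and $|A\cap A_k|\ge m_2$.

Let $a\in A\cap A_k$ and $t_a:=\bar s+\eps a$. Since $a$ is a limit of first coordinates of points of $\omega$, we have $T-t_a\in\bar I_c$, so $t_a\in I$. For $\mu\ge\max\{\eps,1/\eps\}$ and $f\in E_\mu$, Lemma \ref{cauchy} gives
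\[
\|f\|\le e^{k\mu}\sup_{B_a}|D_{a,c}f|\le e^{C\mu}\Ob_{t_a}(f)^\theta\|f\|^{1-\theta}.
\]
Thus \eqref{frontspectral} holds with $\nu=1$ and $\mu_*=\max\{\eps,1/\eps\}$, on a set $G$ of measure at least $\eps m_2$. Lemma \ref{telescope} proves \eqref{upper}.

For the lower bound, let $s_-:=\inf_\omega s$. The range of $e^{s_-\Delta}$ is dense, $\Ob_{s_-}$ is continuous, and $\{s=s_-\}$ is a null set. Hence \eqref{observability} implies
\[
\|e^{T\Delta}f\|\le\|e^{(T-s_-)\Delta}f\|\le\K(\omega,\tau)\,\Ob_{s_-}(f)\qquad\forall f\in L^2(\Omega).
\]
Let $f$ be the characteristic function of a ball in $\Omega$ at distance $\delta>0$ from $\omega$. The Gaussian bound gives $0\le e^{t\Delta}f\le2^{d/2}e^{-\delta^2/(8t)}$ on $\omega$. Since $s-s_-\le\eps\operatorname{diam}\Omega$ there, we get
\[
\Ob_{s_-}(f)\le2^{d/2}|\Omega|^{1/2}\exp\Big(-\frac{\delta^2}{8\eps\operatorname{diam}\Omega}\Big).
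\]
As $\|e^{T\Delta}f\|>0$ does not depend on $\eps$, the lower bound follows.
\end{proof}

\begin{corollary}
Let $\Omega$ be a polyhedron and $T>0$. Let $\Sigma$ be a flat disc of dimension $d-1$ (a point if $d=1$), and let $\mathbf v$ be a vector with nonzero component normal to $\Sigma$. Assume that $\Sigma+t\mathbf v\subset\Omega$ for $t\in I$. Then every $u_0\in L^2(\Omega)$ can be steered to zero at time $T$ by a single layer on $\Sigma+t\mathbf v$ with density in $L^2(\Sigma\times I)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to $\omega:=\{y+t\mathbf v:y\in\Sigma,\ t\in I_c\}$ and $\tau(y+t\mathbf v):=t$. The map $(y,t)\mapsto y+t\mathbf v$ has constant nonzero Jacobian.
\end{proof}

\begin{remark}\label{local}
Theorem \ref{main} is not a local fact. In $\R^d$, take $f\ne0$ with compact support such that $e^{cy/2}f(a+y,x')$ is odd in $y$. By \eqref{galilei}, $e^{t\Delta}f$ vanishes on the whole front $x_1=a+ct$.

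Nor can ``affine'' be replaced by ``analytic without critical points in $\omega$''. Let $\omega$ be a small ball on which $\phi_2/\phi_1$ is positive and has nonzero gradient. For a suitable $b>0$, the function
\[
\tau:=T-\frac{\log(b\phi_2/\phi_1)}{\lambda_2-\lambda_1}
\]
maps $\omega$ into $I_c$. Then $\Ob_0(\phi_1-b\phi_2)=0$, so $\K(\omega,\tau)=\infty$. This example also exists in analytic domains, which explains the global assumption on $\tau$ in the next section.
\end{remark}

\section{Curved impulses in analytic domains}

Reflections in faces are not available here. We use instead the points where the analytic continuation of the front meets $\Gamma$. It is classical that a harmonic polynomial cannot vanish on two hyperplanes whose angle is an irrational multiple of $\pi$, unless it is zero. Related small divisor estimates for Goursat problems appear in \cite{ER}. In our setting the angle changes as the front moves. It is therefore Diophantine on a set of times of positive measure, which is all that Lemma \ref{telescope} requires.

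\subsection{Estimates for Taylor coefficients}

Give each space variable degree one and $t$ degree two. Homogeneity refers to this grading, and $F_m$ is the part of degree $m$ of a power series $F$. For a homogeneous polynomial $P(x,t)$, with $x$ in $\R^d$ or in a hyperplane through $0$, let $\|P\|_*$ be the $L^2$ norm of $P(\cdot,-\frac12)$ for the standard Gaussian measure. Let $|P|_1$ be the sum of the moduli of its coefficients. We consider angles $\vartheta$ that satisfy, for some $\kappa>0$,
\begin{equation}\label{diophantine}
|\sin k\vartheta|\ge\kappa k^{-2}\qquad\text{for all integers }k\ge1.
\end{equation}

\begin{lemma}\label{caloric}
Let $d\ge2$, and let $H,H'$ be hyperplanes through $0$ whose angle satisfies \eqref{diophantine}. If $P$ is homogeneous of degree $m$ and solves the heat equation, then
\begin{gather*}
\|P|_H\|_*\le\|P\|_*,\qquad\|\partial_{x_1}P\|_*\le\sqrt m\,\|P\|_*,\qquad\sup_{|x|\le1}|P(x,0)|\le\|P\|_*,\\
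\|P\|_*\le C(\kappa)(m+1)^{5/2}\big(\|P|_H\|_*+\|P|_{H'}\|_*\big).
\end{gather*}
\end{lemma}

\begin{proof}
If $P(x,0)=\sum_{|\alpha|=m}a_\alpha x^\alpha$, then $P(\cdot,-\frac12)=\sum a_\alpha\mathrm{He}_\alpha$, where $\mathrm{He}_\alpha$ are the Hermite polynomials. Hence $\|P\|_*^2=\sum\alpha!\,|a_\alpha|^2$. This gives the second bound, and the third follows by the Cauchy--Schwarz inequality.

The norm is rotation invariant, so we may take $H=\{x_1=0\}$. We have $\mathrm{He}_{2j+1}(0)=0$ and
\[
\frac{\mathrm{He}_{2j}(0)^2}{(2j)!}=4^{-j}\binom{2j}{j}\in\Big[\frac1{2j+1},1\Big].
\]
Since $\alpha'$ determines $\alpha_1$, the restricted terms remain orthogonal. If $P^H$ is the part of $P$ that is even across $H$, we get
\[
(m+1)^{-1/2}\|P^H\|_*\le\|P|_H\|_*\le\|P^H\|_*\le\|P\|_*,
\]
and the same holds for $H'$.

Let $\varphi$ be the polar angle around $H\cap H'$, with $H$ at $\varphi=0$ and $H'$ at $\varphi=\vartheta$. Expand $P=\sum_{k=0}^m(U_k\cos k\varphi+V_k\sin k\varphi)$, with $V_0=0$ and coefficients independent of $\varphi$. Then
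\[
P^H=\sum_kU_k\cos k\varphi,\qquad P^{H'}=\sum_k(U_k\cos k\vartheta+V_k\sin k\vartheta)\cos k(\varphi-\vartheta).
\]
Orthogonality and \eqref{diophantine} give $\|P-P^H\|_*\le\kappa^{-1}m^2(\|P^H\|_*+\|P^{H'}\|_*)$. The last bound follows.
\end{proof}

\begin{lemma}\label{taylor}
Let $d\ge2$, $0<r\le1\le\mu$, and let $v$ be a solution of the heat equation that is holomorphic near $0\in\C^{d+1}$. Consider two hypersurfaces, each of which has the form $x_1=\psi(x',t)$ in its own orthonormal space coordinates. Assume that
\begin{itemize}
\item each $\psi$ is holomorphic with $|\psi|\le1$ for $|x'_j|,|t|<r$, and $\psi(0)=0$, $\nabla_{x'}\psi(0)=0$;
\item the angle between the two hyperplanes $\{x_1=0\}$ satisfies \eqref{diophantine};
\item both traces $h:=v(\psi(x',t),x',t)$ extend holomorphically to $|x'_j|<r$, $|t|<r/\mu$, with $|h|\le\eta$.
\end{itemize}
Then for every integer $M\ge\mu$, the Taylor polynomial of $v(\cdot,0)$ of degree $M$ is bounded by $(CM)^{CM}\eta$ on $B(0,1)$, where $C=C(d,r,\kappa)$.
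\end{lemma}

\begin{proof}
By the Hermite recurrence, multiplication by $x_j$ has norm at most $2\sqrt M$ on polynomials of degree less than $M$. Hence, for homogeneous $P$ and $P'$ with $\deg(PP')\le M$,
\begin{equation}\label{product}
\|P'P\|_*\le(2\sqrt M)^{\deg P'}|P'|_1\|P\|_*.
\end{equation}
Consider one of the hypersurfaces and let $H=\{x_1=0\}$. The series $\psi$ has no terms of degree less than two, and $|\psi_i|_1\le C_3^{i-1}$ by Cauchy's estimates. Thus $(\psi^j)_{j+l}=0$ for $l<j$. Counting the compositions of $l$ gives $|(\psi^j)_{j+l}|_1\le(2C_3)^l$. Taylor's formula in $x_1$ shows that
\[
h_m=v_m|_H+\sum_{l=1}^m\sum_{j=1}^l\frac1{j!}\,(\psi^j)_{j+l}\,\big(\partial_{x_1}^jv_{m-l}\big)\big|_H.
\]
Each $v_m$ solves the heat equation, and $|h_m|_1\le(C\mu)^m\eta$. By \eqref{product} and Lemma \ref{caloric}, for $m\le M$,
\[
\|v_m|_H\|_*\le(CM^{3/2})^m\eta+2\sum_{l=1}^m(8C_3M^{3/2})^l\|v_{m-l}\|_*.
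\]
Add the same bound for the second hypersurface and use the last estimate of Lemma \ref{caloric}. With $\Lambda:=CM^4$ we obtain
\[
\|v_m\|_*\le\Lambda^{m+1}\eta+\sum_{l=1}^m\Lambda^l\|v_{m-l}\|_*,\qquad0\le m\le M.
\]
Induction gives $\|v_m\|_*\le2^m\Lambda^{m+1}\eta$. Summing over $m\le M$ and using $|v_m(x,0)|\le\|v_m\|_*$ proves the lemma.
\end{proof}

\subsection{Null controllability}

\begin{theorem}\label{curved}
Let $\Omega\subset\R^d$, $d\ge2$, be an analytic domain, and let $\omega\subset\Omega$ be nonempty and open. Let $\tau$ be real analytic without critical points in an open neighborhood of the convex hull of $\bar\Omega$, with $\tau(\omega)\subset\bar I_c$. Then $\K(\omega,\tau)<\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1. The continued front reaches $\Gamma$.}
The function $s=T-\tau$ is not constant on any compact connected hypersurface without boundary in $\bar\Omega$. Indeed, such a hypersurface bounds an open subset of the convex hull of $\bar\Omega$, in which $s$ would have an extremum. Fix $x_0\in\omega$ and put $t_*:=s(x_0)\in I$. The component of $\{s=t_*\}$ through $x_0$ cannot lie in $\Omega$, since it would then be compact. Hence there is a path $\gamma$ in $\bar\Omega\cap\{s=t_*\}$ from $x_0$ to a point $p_0\in\Gamma$.

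\emph{Step 2. Propagation along the front.}
For $f\in E_\mu$ and real $t$, put $h(x):=(e^{(s(x)-t)\Delta}f)(x)$. By Lemma \ref{tools}(ii), $h$ is holomorphic in a fixed complex neighborhood of each point of $\gamma$, and $|h|\le e^{C\mu}\|f\|$ at the points of that neighborhood where $|s-t|\le1/\mu$. Call a point of $\gamma$ \emph{good} if there are a complex neighborhood $U$ of it and positive constants $\delta,\theta,C,\mu_*$, with $\theta<1$, such that
\begin{equation}\label{good}
|h|\le\eta:=e^{C\mu}\Ob_t(f)^\theta\|f\|^{1-\theta}\qquad\text{on }U\cap\{|s-t|\le\delta/\mu\}
\end{equation}
whenever $|t-t_*|<\delta$, $\mu\ge\mu_*$ and $f\in E_\mu$.

Each point of $\gamma$ has a holomorphic chart $(\zeta,s)$, real at real points, onto the product of a polydisc $\Pi\subset\C^{d-1}$ and a disc about $t_*$. Write $s=t+\varsigma/\mu$. For $t$ near $t_*$ and large $\mu$, the function $h$ is holomorphic in $(\zeta,\varsigma)\in\Pi\times\{|\varsigma|<1\}$ and bounded there by $e^{C\mu}\|f\|$.

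If the chart contains $x_0$, a fixed real box in these variables corresponds to a subset of $\omega\cap\{s>t\}$. The $L^2$ norm of $h$ on that box is at most $C\mu^{1/2}\Ob_t(f)$. If the chart contains a good point, then \eqref{good} holds on a fixed real box. In either case, Lemma \ref{tools}(iii) shows that all points of $\gamma$ in the chart are good. Since $\gamma$ is connected, $p_0$ is good. From now on $U$, $\delta$ and $\eta$ refer to $p_0$.

\emph{Step 3. Choice of the times.}
Let $\Gamma_0$ be the component of $\Gamma$ that contains $p_0$, and let $\mathbf n$ be its unit normal. Define $\vartheta\in[0,\pi]$ on $\Gamma_0$ by $\cos\vartheta=\mathbf n\cdot\nabla s/|\nabla s|$. The analytic function $\cos\vartheta$ equals $\pm1$ at a maximum point of $s|_{\Gamma_0}$. If it were constant, $s$ would be constant on $\Gamma_0$, contrary to Step 1.

Hence the tangential gradient of $\cos\vartheta$ is nonzero at points arbitrarily near $p_0$. At such a point $0<\vartheta<\pi$, so the tangential gradient of $s$ is nonzero too. We can therefore choose a short compact arc in $\Gamma_0\cap U\cap\{|s-t_*|<\delta\}$ along which both $s$ and $\vartheta$ have nonzero derivative and $s\in I$. Parametrize it as $p(t)$, with $s(p(t))=t$. Almost every angle satisfies \eqref{diophantine} for some $\kappa$. So there are $\kappa>0$ and a set $G\subset I$ of positive measure such that $\vartheta(p(t))$ satisfies \eqref{diophantine} for all $t\in G$.

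\emph{Step 4. The spectral inequality.}
Let $t\in G$, $p=p(t)$, $\mu\ge\mu_*$ and $f\in E_\mu$. Apply Lemma \ref{taylor} to $v(x,t'):=(e^{t'\Delta}f)(p+x)$ and to the hypersurfaces
\[
\{p+x\in\Gamma\}\qquad\text{and}\qquad\{s(p+x)=t+t'\}.
\]
By the implicit function theorem they have the required form, with $r\le\delta$ independent of $t$. The first trace is zero. For small $r$, the second is bounded by $\eta$ because of \eqref{good}.

By Lemma \ref{tools}(ii) and the compactness of $\Gamma$, there is $r_1=r_1(\Omega)\le1$ with $|f|\le e^{C\mu}\|f\|$ on $\mathbb B(p,2r_1)$. Estimating the Taylor remainder, we get
\[
\sup_{B(p,r_1)}|f|\le(CM)^{CM}\eta+2^{-M}e^{C\mu}\|f\|\qquad\text{for integers }M\ge\mu.
\]
If the arc is short enough, the sets $B(p(t),r_1)\cap\Omega$ contain a common ball. Apply Lemma \ref{tools}(i) to it, and take $M=\lceil C_4\mu\rceil$ with $C_4$ so large that the last term is absorbed. This gives
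\[
\|f\|\le e^{C\mu\log(2\mu)}\,\Ob_t(f)^\theta\|f\|^{1-\theta}.
\]
Thus \eqref{frontspectral} holds with $\nu=3/2$, and Lemma \ref{telescope} completes the proof.
\end{proof}

\section{Optimal control problems}

We return to the joint optimization of impulse times and strengths. Let $\alpha>0$, $\beta\ge0$ and $u_d\in L^2(I;L^2(\Omega))$. Consider the convex problem
\begin{equation}\label{ocp}
\min_{q\in\Q}\ J(q):=\frac\beta2\|u-u_d\|_{L^2(I;L^2(\Omega))}^2+\alpha\|q\|_\Q\qquad\text{subject to \eqref{state} and }u(T)=0.
\end{equation}
It is the counterpart in $\Q$ of the problem in \cite{GL}, with an exact terminal condition in place of the terminal penalty. For $\beta=0$ it is the minimal norm problem.

The classical chattering construction (cf.\ \cite{Wa}) approximates any $q$ by single impulses, but it destroys the terminal condition. We restore that condition by a planar impulse on a small, finely dispersed part of $\omega$. This works because the constant in Theorem \ref{main} depends on the control region only through its measure.

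\begin{theorem}\label{relax}
Let $\Omega$ be a polyhedron, $|\omega|>0$ and $u_0\in L^2(\Omega)$. For every null control $q\in\Q$ there are single impulses $q_k=g_k\delta_{\tau_k}$ that are null controls and satisfy
\[
q_k\stackrel*\rightharpoonup q\quad\text{in }\Q,\qquad\|g_k\|_{L^2(\omega)}\to\|q\|_\Q.
\]
Problem \eqref{ocp} has a solution, and its value is the infimum of $J$ over the single impulses that are null controls.
\end{theorem}

\begin{proof}
The weak-$*$ topology is metrizable on bounded sets of $\Q$, and the norm is weak-$*$ lower semicontinuous. We may therefore approximate in stages, and we only need upper bounds for the norms.

\emph{Step 1. Reduction to controls that end before $t_2$.}
For small $\delta>0$, let $q^\delta$ be the image of $q$ under the map $t\mapsto\max\{t_1,t-\delta\}$, and let $u^\delta$ be its state. Then $\|q^\delta\|_\Q\le\|q\|_\Q$, and $q^\delta\stackrel*\rightharpoonup q$ as $\delta\to0$. For $t>t_1$ put $w(t):=u^\delta(t)-u(t+\delta)$. By \eqref{duhamel},
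\[
(w(t),f)=\big(u_0,e^{t\Delta}f-e^{(t+\delta)\Delta}f\big)+\int_\omega\int_{[t_1,t_1+\delta]}\big(e^{(t-t_1)\Delta}f-e^{(t+\delta-t')\Delta}f\big)(x)\,dq_x(t')\,dx.
\]
Let $\bar t:=(t_1+t_2)/2$. At $t=\bar t$, the integrand is bounded by $\int_0^\delta|\Delta e^{(\bar t-t_1+l)\Delta}f(x)|\,dl$, whose $L^2$ norm is at most $C\delta\|f\|$. The first term is also $O(\delta)\|f\|$. Hence $\|w(\bar t)\|=O(\delta)$. The same formula and $u(T+\delta)=0$ give
\[
u^\delta(T)=w(T)=e^{(T-\bar t)\Delta}w(\bar t).
\]
By Theorem \ref{main} with initial time $\bar t$, the state $w(\bar t)$ has a null control of norm $O(\delta)$, supported in a fixed compact subinterval of $(\bar t,t_2)$. Adding it to $q^\delta$ gives a null control for $u_0$. We may thus assume that $q$ is supported in $[t_1,t_3]$ with $t_3<t_2$.

\emph{Step 2. Chattering.}
Fix $\theta\in(0,1)$. Partition $\omega$, up to a null set, into finitely many sets $D$ of positive measure and diameter at most $1/k$. Partition $[t_1,t_3]$ into intervals $L$ of length at most $1/k$, and pick $t_L\in L$. Put
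\[
m_{D,L}:=\int_Dq_x(L)\,dx,\qquad m_D:=\sum_L|m_{D,L}|\le\int_D\|q_x\|_{\mathcal M(\bar I_c)}\,dx.
\]
If $m_D>0$, choose disjoint sets $D_L\subset D$ of measure $(1-\theta)|D|\,|m_{D,L}|/m_D$. On $D_L$ define
\[
\tilde\tau_k:=t_L,\qquad\tilde g_k:=\frac{m_D\operatorname{sign}m_{D,L}}{(1-\theta)|D|}.
\]
On the remaining set $\omega_k\subset\omega$ put $\tilde g_k:=0$ and $\tilde\tau_k:=t_1$. Then $|\omega_k|\ge\theta|\omega|$, and the Cauchy--Schwarz inequality gives
\[
\|\tilde g_k\|_{L^2(\omega)}^2=\sum_D\frac{m_D^2}{(1-\theta)|D|}\le\frac{\|q\|_\Q^2}{1-\theta}.
\]
The controls $\tilde q_k:=\tilde g_k\delta_{\tilde\tau_k}$ and $q$ give the same mass to every set $D\times L$. Uniformly continuous functions on $\omega\times\bar I_c$ are dense in $Y$, so $\tilde q_k\stackrel*\rightharpoonup q$.

\emph{Step 3. Correction.}
Fix $t_4\in(t_3,t_2)$ and a nonconstant affine function $\hat\tau$ with $\hat\tau(\bar\Omega)\subset(t_4,t_2)$. Let $\tilde u_k$ be the state of $\tilde q_k$. By Lemma \ref{continuity}, $w_k:=\tilde u_k(t_4)-u(t_4)\to0$ in $L^2(\Omega)$. Moreover, $\tilde u_k(T)=e^{(T-t_4)\Delta}w_k$.

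Apply Theorem \ref{main} with initial time $t_4$, control region $\omega_k$ and $m_0=\theta|\omega|$. It gives a null control $\hat g_k\delta_{\hat\tau}$ for $w_k$ with $\|\hat g_k\|_{L^2(\omega_k)}\le C\|w_k\|$, where $C$ does not depend on $k$. Since $\tilde g_k=0$ on $\omega_k$, the sum $\tilde q_k+\hat g_k\delta_{\hat\tau}$ is a single impulse, and it is a null control for $u_0$. These sums converge weakly-$*$ to $q$, and the upper limit of their norms is at most $(1-\theta)^{-1/2}\|q\|_\Q$. Letting $\theta\to0$ along a diagonal sequence proves the first assertion.

Finally, the set of null controls is nonempty by Theorem \ref{main} and weak-$*$ closed by \eqref{duhamel}. The functional $J$ is coercive, and it is sequentially weak-$*$ lower semicontinuous by Lemma \ref{continuity}. Hence \eqref{ocp} has a solution $\bar q$. For the single impulses $q_k$ that approximate $\bar q$, Lemma \ref{continuity} gives $J(q_k)\to J(\bar q)$.
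\end{proof}

\begin{remark}
We do not claim that the infimum over single impulses is attained. The constant in Theorem \ref{main} comes from an argument by contradiction and is not explicit. We also do not know whether every planar impulse gives null controllability in a smooth domain whose boundary is not analytic.
\end{remark}

\end{document}
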